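# Differential Privacy for SPARQL Counting Queries: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buil-Aranda, Lobo and Olmedo state that Laplace noise calibrated to elastic sensitivity makes SPARQL counts and histograms $(\epsilon,\delta)$-differentially private. That statement is false in its full generality, as we show with four counterexamples. We give a short, self-contained proof of a corrected theorem, which covers their three kinds of queries and all $\epsilon>0$ and $0<\delta<1$ once three parameters of the mechanism are adjusted. No adjustment is needed for counts and distinct counts if no elementary pattern repeats a predicate, the graph has at least $2\ln(2/\delta)/\epsilon$ individuals per join, and $\epsilon\le2$ (or $\epsilon\le10$ and $\delta\le10^{-5}$). The proof compares two neighboring graphs with their common part. It uses neither local sensitivity at distance $k$ nor any external privacy theorem.

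**Keywords:** Differential Privacy, SPARQL, elastic sensitivity

## 1. Introduction

A published count should say little about any one of the individuals being counted. Differential privacy [1] achieves this by adding noise. Joins make the right amount of noise hard to determine, since one individual may take part in many results. Nissim *et al.* [2] showed how the noise can depend on the data, and Johnson *et al.* [3] made the idea practical for SQL through *elastic sensitivity*.

Buil-Aranda, Lobo and Olmedo [4] carried this approach to RDF graphs. Their main result [4, Theorem 3] asserts the privacy of the resulting mechanism. Following [3], the argument bounds the frequencies of join values on all graphs at distance $k$ from the input. It then bounds, join by join, the effect of modifying any such graph. Finally, it invokes a smoothing lemma and a calibration theorem, both stated without proof.

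In this paper we observe that three graphs suffice: the two neighbors and their common part $H$. Each neighbor arises from $H$ by inserting one individual. An insertion can only create solutions, and these can be counted directly. It also changes the noise scale by no more than replacing $k$ with $k+1$ does. Both answers and both noise scales therefore lie just above those of $H$, and it remains to compare two Laplace densities.

We do not prove the theorem exactly as printed, because it is false. For the query fragment of [4], with histograms taken over a public list of keys, we prove the following.

- The mechanism is private for every query, every graph size, and all $\epsilon>0$ and $0<\delta<1$, after correcting its multiplicities, the range of its maximum and its bound on the smoothing parameter $\beta$ (Theorem 1).
- The unmodified mechanism is private under four conditions: no repeated predicate in an elementary pattern, a large enough graph, moderate $\epsilon$, and a scalar answer. Without joins the first condition suffices (Corollary 1). None of the four can simply be dropped (Section 6).
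- With the first two corrections, the entire printed range of $\epsilon,\delta,\beta$ is recovered, histograms included, if the noise is multiplied by one random factor of median $e$ (Theorem 2).

Sections 2 to 4 fix the definitions, and Section 5 contains the proofs. Section 6 gives the counterexamples, Section 7 discusses earlier work, and Section 8 concludes.

## 2. Preliminaries about Differential Privacy

**Definition 1.** Given a symmetric neighbor relation $\sim$, a randomized algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if, for all $G\sim G'$ and all measurable sets $O$,
$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta .$$

We write $\mathrm{Lap}(b)^d$ for a random vector with density $(2b)^{-d}e^{-\|y\|_1/b}$, that is, for $d$ independent Laplace samples of scale $b$. By the triangle inequality, translating this density by $v$ changes it pointwise by a factor of at most $e^{\|v\|_1/b}$.

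## 3. Differential Privacy over RDF Graphs

We recall the data model of [4].

### 3.1. Privacy schema

A *star* is a basic graph pattern (BGP) with distinct predicates, whose subjects and objects are variables. One variable, the *center*, occurs exactly once in each triple pattern, and no other variable is repeated. A *dp-schema* is a finite set of stars, no two of which share a predicate.

The predicate of an RDF triple thus determines a star $S$ and the position of its center. If $c$ is the term in that position, the triple belongs to the *individual* $(S,c)$. The triples of one individual form its *contribution*. We write $\mathrm{size}(G)$ for the number of individuals in $G$.

### 3.2. Multiplicities and neighbors

Each predicate $p$ of the schema has a positive integer bound $\kappa(p)$, and $\kappa(S)$ is the product of these bounds over the predicates of $S$. We consider finite graphs that use only predicates of the schema, and in which each individual has at most $\kappa(p)$ triples with predicate $p$.

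The notation $H\sqcup g$ denotes the union of a graph $H$ with the contribution $g$ of an individual absent from $H$. Two graphs are *neighbors* if they differ by the replacement of one contribution:
$$G=H\sqcup g,\qquad G'=H\sqcup g' .$$
The contributions $g$ and $g'$ may belong to different stars. Neighbors have the same size.

## 4. Queries

### 4.1. Supported queries

A *user query* $Q$ consists of a BGP $B$ over the predicates of the schema, a set of filters, and an aggregate. A *solution* of $B$ over $G$ is an assignment to the variables of $B$ that sends every triple pattern into $G$. A filter is a condition on the assignment alone. The answer $Q(G)\in\mathbb R^d$ is computed from the solutions that pass the filters, and is one of:

1. their number (a *count*, $d=1$);
2. the number of values they give to a chosen variable (a *distinct count*, $d=1$);
3. their number in each of $d$ groups (a *histogram*).

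How noise is added to a histogram is left implicit in [4]. We use a fixed public list of $d$ group keys and independent noise in each group. Listing only the nonempty groups would disclose keys, and reusing one noise sample would disclose differences between groups.

The triple patterns of $B$ that have the same star and the same center term form an *elementary* BGP, which we call a *block*. As in [4], the blocks are assumed to be ordered as $B_1,\dots,B_n$ so that $B_i$ and $B_{i+1}$ share a variable $x_i$. The query then has $n-1$ joins. We write $S_i$ for the star of $B_i$.

### 4.2. Elastic sensitivity

Let $mpv(x,B_i,G)$ be the largest number of solutions of $B_i$ over $G$ that agree on $x$. Fix positive *block multiplicities* $\kappa_1,\dots,\kappa_n$. For a graph $G$ and an integer $k\ge0$, put
$$r_i=mpv(x_i,B_i,G)+k\kappa_i\quad(i<n),\qquad \ell_i=mpv(x_{i-1},B_i,G)+k\kappa_i\quad(i>1),$$
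and $M_i=\ell_{i+1}\cdots\ell_n$, with $M_n=1$. Define $s_n=\kappa_n$ and, for $i<n$,
$$
s_i=\begin{cases}(r_i+\kappa_i)\,s_{i+1}+\kappa_iM_i&\text{if } S_i\in\{S_{i+1},\dots,S_n\},\\ \max\{r_is_{i+1},\ \kappa_iM_i\}&\text{otherwise.}\end{cases}\tag{1}
$$
The *elastic stability* is $\mathcal S^{(k)}(G)=s_1$. This is the recursion of [4, Section 5.2], with the frequency bound for $B_{i+1}\bowtie\dots\bowtie B_n$ written out as $M_i$. The *elastic sensitivity* $\mathrm{ES}^{(k)}$ equals $\mathcal S^{(k)}$ for counts and distinct counts, and $2\mathcal S^{(k)}$ for histograms.

Given a smoothing parameter $\beta$ and an integer cutoff $K$, the mechanism is
$$
\mathcal U_K(G)=\max_{0\le k\le K}e^{-\beta k}\,\mathrm{ES}^{(k)}(G),\qquad \mathcal A(G)=Q(G)+\mathrm{Lap}\!\left(\frac{2\,\mathcal U_K(G)}{\epsilon}\right)^{d}.\tag{2}
$$
Theorem 3 of [4] asserts that $\mathcal A$ is $(\epsilon,\delta)$-differentially private for all $\epsilon>0$ and $0<\delta<1$, with the *original parameters*
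$$
\kappa_i=\kappa(S_i),\qquad K=\mathrm{size}(G),\qquad \beta\le\frac{\epsilon}{2\ln(2/\delta)}.\tag{3}
$$

## 5. Differential Privacy for SPARQL

For a number $\gamma>0$, to be chosen in Section 5.2, the *corrected parameters* are
$$
\kappa_i=\max\Big\{\kappa(S_i),\prod_{(s,p,o)\in B_i}\kappa(p)\Big\},\qquad K=\max\Big\{\mathrm{size}(G),\Big\lceil\frac{n-1}{\gamma}\Big\rceil\Big\},\qquad\beta\le\gamma.\tag{4}
$$
We use these $\kappa_i$ throughout the section.

### 5.1. Inserting one individual

Let $G=H\sqcup g$, and let $S$ be the star of $g$. Put $\nu_i=\kappa_i$ if $S_i=S$, and $\nu_i=0$ otherwise.

A solution of a block uses the triples of a single individual, because the patterns of the block share their star and center. Moreover, a pattern with predicate $p$ matches at most $\kappa(p)$ triples of $g$. Hence:

$(\ast)$ *The solutions of $B_i$ over $G$ are those over $H$, together with at most $\nu_i$ new ones.*

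The first lemma counts the new solutions of the whole pattern. Recursion (1) turns out to dominate Horner's rule for this count.

**Lemma 1.** *At most $\mathcal S^{(0)}(H)$ solutions of $B$ over $H\sqcup g$ are not solutions over $H$.*

*Proof.* Evaluate $r_i,\ell_i,M_i,s_i$ at $H$ and $k=0$. A new solution of $B$ has a last block $B_i$ on which it is new, and there are at most $\nu_i$ choices for it on that block. Extend it outwards one block at a time, so that the join variable is already fixed at each step. A block $j>i$ is matched in $H$ and offers at most $\ell_j$ choices. A block $j<i$ offers at most $r_j+\nu_j$ choices, by $(\ast)$. The number of new solutions is therefore at most
$$\sum_{i=1}^n\nu_iM_i\prod_{j<i}(r_j+\nu_j)=t_1,\qquad\text{where } t_n=\nu_n,\quad t_i=(r_i+\nu_i)\,t_{i+1}+\nu_iM_i .$$
This is the first line of (1) with $\nu_i\le\kappa_i$ in place of $\kappa_i$. When the second line applies, either $\nu_i=0$ or all later $\nu_j$ vanish, so $t_i$ equals $r_it_{i+1}$ or $\nu_iM_i$. Thus $t_i\le s_i$ for $i=n,\dots,1$. $\square$

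The second lemma uses only the shape of (1).

**Lemma 2.** *If $\beta\le\gamma$ and $K\ge\max\{1,(n-1)/\gamma\}$, then*
$$0<\mathcal U_K(H)\le\mathcal U_K(H\sqcup g)\le e^\gamma\,\mathcal U_K(H).$$

*Proof.* Positivity follows from $\mathrm{ES}^{(1)}(H)>0$. By $(\ast)$, inserting $g$ raises $r_i$ and $\ell_i$ by an amount between $0$ and $\kappa_i$. Increasing $k$ by one raises them by exactly $\kappa_i$. Since (1) is monotone in these quantities,
$$\mathrm{ES}^{(k)}(H)\le \mathrm{ES}^{(k)}(H\sqcup g)\le \mathrm{ES}^{(k+1)}(H).$$
This gives the middle inequality. It also bounds each term of $\mathcal U_K(H\sqcup g)$ with $k<K$ by $e^\beta\,\mathcal U_K(H)$.

For the term $k=K$, note that passing from $K$ to $K+1$ multiplies each $r_i$ and $\ell_i$ by at most $1+1/K$. Every product in the expansion of $s_1$ has at most $n-1$ such factors. So $\mathrm{ES}^{(K+1)}(H)\le e^{(n-1)/K}\,\mathrm{ES}^{(K)}(H)\le e^\gamma\,\mathrm{ES}^{(K)}(H)$. $\square$

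### 5.2. Comparing two Laplace distributions

The calibration theorem quoted in [4] fails for large $\epsilon$ (Example 6.3), so we prove the version we need.

**Definition 2.** Let $\epsilon>0$, $0<\delta<1$ and $L=\ln(2d/\delta)$. A number $\gamma>0$ is *admissible* if
$$\gamma\le\frac{\epsilon}{2dL}\qquad\text{and}\qquad e^{\gamma L/2}\sinh(\gamma/2)\le e .$$

The value $\gamma=\min\{\epsilon/d,\,2\}/(2L)$ is always admissible. Indeed, $\gamma L\le1$ and $L>\ln2$, so $\sinh(\gamma/2)<\sinh(0.73)<1$.

**Lemma 3.** *Let $\gamma$ be admissible. Let $Y=a+\mathrm{Lap}(b)^d$ and $Y'=a'+\mathrm{Lap}(b')^d$, where $\|a-a'\|_1\le\epsilon b'/2$ and $|\ln(b/b')|\le\gamma$. Then $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for every measurable $O$.*

*Proof.* Let $f,f'$ be the two densities and let $\lambda=\ln(b/b')$. The variables $T_j=|Y_j-a_j|/b$ are standard exponential. The triangle inequality and $d\gamma L\le\epsilon/2$ give
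$$\ln\frac{f(Y)}{f'(Y)}\le\frac\epsilon2+\sum_{j=1}^d\big((e^\lambda-1)T_j-\lambda\big)\le\epsilon+\sum_{j=1}^dX_j,\qquad X_j=(e^\lambda-1)T_j-\lambda-\gamma L .$$
The function $\varphi(x)=\max\{0,1-e^{-x}\}$ is nondecreasing and subadditive. Hence
$$\Pr[Y\in O]-e^\epsilon\Pr[Y'\in O]\le\mathbb E\,\varphi\Big(\ln\frac{f(Y)}{f'(Y)}-\epsilon\Big)\le d\;\mathbb E\,\varphi(X_1).$$
It remains to show that $\mathbb E\,\varphi(X_1)\le 2e^{-L}=\delta/d$.

*Case $\lambda>0$.* We have $X_1=(e^\lambda-1)(T_1-u)$ with $u>0$ and
$$u=\frac{\lambda+\gamma L}{e^\lambda-1}\ge(L+1)\frac{\lambda}{e^\lambda-1}\ge(L+1)\Big(1-\frac\gamma2\Big),$$
because $\frac{\lambda}{e^\lambda-1}+\frac\lambda2=\frac\lambda2\coth\frac\lambda2\ge1$. Integrating over $T_1>u$,
$$\mathbb E\,\varphi(X_1)=e^{-u}(1-e^{-\lambda})\le 2e^{-L-1}e^{\gamma L/2}\sinh(\gamma/2)\le2e^{-L}.$$

*Case $\lambda\le0$.* Here $X_1\le\gamma(1-L)$, so $\varphi(X_1)=0$ if $L\ge1$. If $\ln2<L<1$, the second condition of Definition 2 forces $\gamma<3$. Then $X_1<1$, and $\varphi(X_1)<1-1/e<2/e<2e^{-L}$. $\square$

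### 5.3. The privacy theorem

**Theorem 1.** *Let $Q$ be a user query, let $\epsilon>0$ and $0<\delta<1$, and let $\gamma$ be admissible. With the corrected parameters (4), mechanism (2) is $(\epsilon,\delta)$-differentially private.*

*Proof.* Let $G=H\sqcup g$ and $G'=H\sqcup g'$. They have the same cutoff $K\ge1$. An insertion preserves the old solutions, and each new solution raises at most one coordinate of the answer, by at most one. By Lemma 1, both $Q(G)-Q(H)$ and $Q(G')-Q(H)$ are nonnegative vectors of $\ell_1$-norm at most $\mathcal S^{(0)}(H)$. Their difference has norm at most $\mathcal S^{(0)}(H)$ if $d=1$, and at most twice that in general. So
$$\|Q(G)-Q(G')\|_1\le \mathrm{ES}^{(0)}(H)\le\mathcal U_K(H).$$
By Lemma 2, both $\mathcal U_K(G)$ and $\mathcal U_K(G')$ lie between $\mathcal U_K(H)$ and $e^\gamma\,\mathcal U_K(H)$. Therefore
$$
\|Q(G)-Q(G')\|_1\le\min\{\mathcal U_K(G),\mathcal U_K(G')\},\qquad\Big|\ln\frac{\mathcal U_K(G)}{\mathcal U_K(G')}\Big|\le\gamma.\tag{5}
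$$
Apply Lemma 3 with $b=2\,\mathcal U_K(G)/\epsilon$ and $b'=2\,\mathcal U_K(G')/\epsilon$. $\square$

### 5.4. Recovering the original parameters

**Corollary 1.** *Let $\epsilon>0$ and $0<\delta<1$. With the original parameters (3), mechanism (2) is $(\epsilon,\delta)$-differentially private on graphs of size $N$, provided that*

- *(C1) no block repeats a predicate;*
- *(C2) $N\ge2(n-1)\ln(2/\delta)/\epsilon$;*
- *(C3) $e^{\epsilon/4}\sinh\big(\epsilon/(4\ln(2/\delta))\big)\le e$;*
- *(C4) $Q$ is a count or a distinct count.*

*If $n=1$, then (C1) alone gives $(\epsilon/2,0)$-differential privacy.*

*Proof.* By (C3) and (C4), $\gamma=\epsilon/(2\ln(2/\delta))$ is admissible. By (C1) and (C2), the parameters (4) coincide with (3), so Theorem 1 applies.

If $n=1$, then (C1) alone makes (4) and (3) coincide. The derivation of (5) did not use admissibility, so (5) holds. Since $\mathrm{ES}^{(k)}$ is now constant, neighbors have the same noise scale, and their densities differ by a factor of at most $e^{\epsilon/2}$. $\square$

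Condition (C3) holds for all $\delta$ when $\epsilon\le2$, by the remark after Definition 2. It also holds when $\epsilon\le10$ and $\delta\le10^{-5}$: its left side increases with $\epsilon$ and $\delta$, and is below $2.52$ at that corner. For $\epsilon=1$ and $\delta=10^{-5}$, condition (C2) is met by 25 individuals per join.

For large $d$ or $\epsilon$, Theorem 1 requires a smaller $\beta$ than (3) allows. This restriction disappears if the noise scale is randomized.

**Theorem 2.** *Let $Q$ be a user query, $\epsilon>0$, $0<\delta<1$ and $L_0=\ln(2/\delta)$. Use the parameters (4) with $\gamma=\epsilon/(2L_0)$. Draw $Z\sim\mathrm{Lap}(1/L_0)$ and put $V=e^{1+Z}\,\mathcal U_K(G)$. Then releasing $Q(G)+\mathrm{Lap}(2V/\epsilon)^d$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Compare the joint densities of $\ln V$ and the output on two neighbors $G,G'$, using (5). The densities of $\ln V$ differ by a factor of at most $e^{\gamma L_0}=e^{\epsilon/2}$. Given any value $V\ge\mathcal U_K(G)$, the densities of the output differ by a factor of at most $e^{\epsilon/2}$. On input $G$, the remaining event $V<\mathcal U_K(G)$ has probability $\Pr[Z<-1]=\delta/4$. $\square$

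## 6. Evaluation of the Hypotheses

Each example below violates exactly one of (C1)–(C4) and refutes [4, Theorem 3] as printed. We use the original parameters with $\delta=10^{-5}$ and $\beta=\epsilon/(2\ln(2/\delta))$, where $2\ln(2/\delta)=24.41\ldots$

**Example 6.1 (repeated predicate).** Take the single star $\{(?c,p,?o)\}$ with $\kappa(p)=5$, and let $\epsilon=1$. Count the solutions of $\{(?c,p,?y),(?c,p,?z)\}$. Then $\mathcal U_K=5$, so the noise has scale 10. A graph whose only individual has five triples gives the answer 25. A neighbor whose only individual has one triple gives the answer 1. The event "output $\ge25$" has probabilities $\frac12$ and $\frac12e^{-2.4}$, and
$$\tfrac12-e\cdot\tfrac12e^{-2.4}>0.37>\delta .$$
The step that fails is the base case of [4, Lemma 4]. A block of this shape occurs in [4, Example 4.1].

The other three examples share one construction. Take the stars $\{(?s,p,?o)\}$ and $\{(?s,q,?o)\}$, both centered at the subject and of multiplicity 1. Let $B=\{(?u,p,?x),(?v,q,?x)\}$. For $1\le m<N$, let $G_m$ consist of the following $N$ triples, all with distinct subjects:

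- one $q$-triple and $m$ $p$-triples with a common object $o$;
- $N-m-1$ further $p$-triples, whose objects are distinct and different from $o$.

We obtain $G_{m+1}$ from $G_m$ by changing one object to $o$, so the two are neighbors. The pattern $B$ has $m$ solutions over $G_m$, and $\mathcal S^{(k)}(G_m)=m+k$.

**Example 6.2 (small graph).** Count the solutions of $B$, with $N=3$ and $\epsilon=1$. Since $\beta<\ln(5/4)$, we get $\mathcal U_K(G_1)=4e^{-3\beta}$ and $\mathcal U_K(G_2)=5e^{-3\beta}$. Let $b$ be the noise scale on $G_2$. The event "output $\ge2+6b$" has probability $\frac12e^{-6}$ on $G_2$ and at most $\frac12e^{-7.5}$ on $G_1$, and
$$\tfrac12e^{-6}-e\cdot\tfrac12e^{-7.5}>4\cdot10^{-4}>\delta .$$
Here the truncated maximum is not $\beta$-smooth, contrary to [4, Lemma 1].

**Example 6.3 (large $\epsilon$).** Use the same count with any $N\ge3$ and $\epsilon=17$. Since $\beta>\ln2$, we get $\mathcal U_K(G_1)=1$ and $\mathcal U_K(G_2)=2$. The noise scales are $b/2$ and $b$, where $b=4/17$. The event "output $\ge2+9b$" has probability $\frac12e^{-9}$ on $G_2$ and $\frac12e^{-26.5}$ on $G_1$, and
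$$\tfrac12e^{-9}-e^{17}\cdot\tfrac12e^{-26.5}>2\cdot10^{-5}>\delta .$$
Since (5) holds here with $\gamma=\beta$, the calibration result [4, Theorem 2] itself needs a restriction on $\epsilon$.

**Example 6.4 (many groups).** Let $N=27$ and $\epsilon=1$, and group the solutions by $?x$ over $d$ keys that include $o$. Since $\beta>1/25$, the noise scales on $G_{25}$ and $G_{26}$ are 100 and 104. On both graphs, the $d-1$ groups other than $o$ are empty. Consider the event that the mean absolute output in these groups exceeds 102. As $d\to\infty$, the law of large numbers shows that its probability tends to 0 on $G_{25}$ and to 1 on $G_{26}$. Privacy thus fails for all large $d$: the scalar calibration does not carry over to vectors.

## 7. Related Work

### 7.1. Sensitivity of joins

The data model, the query fragment and the mechanism come from [4]. Elastic sensitivity is due to Johnson *et al.* [3]. Their proof uses two structural inductions over queries, one for frequencies and one for stability, each about all databases within distance $k$.

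The closest argument to ours is the analysis of residual sensitivity by Dong and Yi [5]. They handle self-joins by changing one copy of a relation at a time, which is akin to our choice of a last new block. They also state explicitly, crediting [2], the condition that a bound at distance $k$ be dominated by a neighbor's bound at distance $k+1$. Lemma 2 rests on the same condition. Their maximum runs over all $k\ge0$, so the cutoff problem does not arise. Their analysis concerns a different bound and needs sensitivity estimates for all residual queries.

The simplification offered here is to evaluate everything at the common part of the two neighbors. The combinatorial work then reduces to one count at $k=0$.

### 7.2. Calibration of noise

Calibration to smooth bounds, and its dependence on the dimension, go back to Nissim *et al.* [2]. Lemma 3 is a variant of the direct density comparison of Bun and Steinke [6, Theorem 34]. We integrate the excess privacy loss rather than bound its tail probability. Theorem 2 applies the known technique of privately releasing an upper bound on the local sensitivity. It was used by Karwa *et al.* [7] and is related to the propose-test-release method of Dwork and Lei [8].

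## 8. Conclusions

With corrected parameters, the privacy of elastic sensitivity for SPARQL follows from a count of the solutions created by one insertion, a monotonicity argument, and a comparison of Laplace densities. The mechanism of [4] is private as it stands under (C1)–(C4), and can fail when any one of these conditions is removed. We do not claim that the constants in (C2) and (C3), or the dependence on $d$ in Theorem 1, are optimal.
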